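\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{problem}{Problem}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}
\title{Stable phase retrieval for the biharmonic source problem from one experiment at one frequency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the retrieval of a biharmonic wave from its modulus on a circle. Chang, Guo and Zhao obtained Lipschitz stability at each wave number from at least 21 experiments with auxiliary point sources. We show that one experiment suffices if the auxiliary sources radiate simultaneously, and that two of them, at fixed positions, are enough in the same geometry. The estimate involves a single wave number and holds locally on arcs. It is of Lipschitz type up to a H\"older term whose coefficient decays exponentially with the wave number. We prove that this term cannot be removed, that one auxiliary source is not enough, and that our geometric condition is sharp. Under a stronger geometric condition, the reference wave may have any amplitude and the field is found by solving a linear program.
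\end{abstract}

\noindent\textbf{Keywords:} Biharmonic equation, inverse source problem, phase retrieval, reference source, single measurement, increasing stability

\section{Introduction}

Determining a source from the wave that it radiates is a basic task in imaging and nondestructive testing. For the flexural vibration of a thin plate, the wave satisfies the biharmonic equation. If the complex field is known on a circle at suitable wave numbers, the Fourier coefficients of the source can be computed directly. This Fourier method was introduced for acoustic waves in \cite{ZG} and carried over to plates in \cite{CGYZ}.

Often only the modulus of the field is recorded, and the phase has to be retrieved first. Zhang, Guo, Li and Liu \cite{ZGLL} did this in acoustics with the help of known point sources. Chang, Guo and Zhao \cite{CGZ} treated the biharmonic equation, with a source supported in $(-a,a)^2$ and receivers on a circle of radius $R\ge6a$. They divide the circle into $m\ge10$ arcs and assign two auxiliary sources to each arc, with positions depending on the wave number. These are switched on one at a time, and one more experiment is made without them. Their main result \cite[Theorems 4.2 and 4.3]{CGZ} states that, at each wave number, these $2m+1$ experiments determine $u$ and $\Delta u$ with relative error $O(\varepsilon)$ in the maximum norm, where $\varepsilon$ is the noise level. In acoustics, Ji, Liu and Zhang \cite{JLZ} obtained Lipschitz stability from three experiments, using one location and three strengths. All these methods work receiver by receiver, and determine one complex number from three moduli.

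With one modulus per receiver, no pointwise argument is available. For a plane reference wave, Novikov \cite{N} and Nair and Novikov \cite{NN} proved uniqueness from the intensity on part of a plane or a line. Cheng and Xu \cite{CX} proved uniqueness for biharmonic waves from the intensity on an open set, and derived asymptotic formulas. Novikov and Sivkin \cite{NS} gave approximate formulas at large distances for a spherical reference wave. Related work includes the stability estimates of Maretzke and Hohage \cite{MH} for a linearized Fresnel model, and the reconstruction of a potential from one cross section in the presence of a known background \cite{HNS}. Superpositions of two point sources, with varying positions, were used for uniqueness in \cite{XZZ}.

In this paper all auxiliary sources radiate at the same time, from positions independent of the wave number $k$, and the modulus is recorded once. Our main result, Theorem \ref{thm:main}, has the form
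\begin{equation}\label{eq:intro}
\|u_1-u_2\|_\infty\le C\delta+C\ee^{-\gamma k}M_A^{1-\alpha}\delta^\alpha ,
\end{equation}
and likewise for $\Delta u$. Here $\delta$ is the normalized difference of the two intensities, $M_A$ is an a priori bound, and $C,\gamma,\alpha$ are independent of $k$. Thus one experiment gives Lipschitz stability at all noise levels above an exponentially small one, and H\"older stability below it. As in \cite{CGZ}, different wave numbers are not coupled, so the source may depend on $k$ in any way.

The hypothesis is geometric. Let the source be supported in the centered disk of radius $b$. We require that, for each receiver, the line joining it to some auxiliary source misses this disk, and that the reference wave dominates the unknown one by a fixed factor. Two auxiliary sources meet the geometric requirement whenever $R\ge6a$. If the line even misses the disk of radius $3b$, no domination is needed and the reconstruction is a linear program. Five auxiliary sources achieve this whenever $R\ge6a$. With more of them, the two results cover all $R>b$ and all $R>3b$, respectively.

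The last term of \eqref{eq:intro} does not occur in \cite{CGZ}. Theorem \ref{thm:sharp} shows that, with one experiment, a term of this form is present for every finite set of auxiliary sources. It also shows that a single auxiliary source does not give uniqueness, that the radius $b$ is sharp, and that the radius $3b$ is sharp for two auxiliary sources. Our constants come from a compactness argument and are not explicit, and we do not determine the best exponent $\alpha$.

The factors $3$ and $1$ are familiar in optics for one reference wave with a constant carrier frequency. The first is the separation condition of off-axis holography \cite{LU}, and the second appears in reconstructions with a dominant reference \cite{BLSP,SPDU}. On a closed curve, however, the carrier frequency of every point source passes through zero, and the side bands of different sources cross each other. We deal with these crossings by a uniqueness lemma for entire functions of exponential type, which we combine with the method of weak limits used by Beurling in sampling theory \cite{Beurling}. The H\"older term comes from the complex branch points of the fundamental solution.

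Section \ref{sec:prelim} states the problem and estimates the high Fourier modes of the field. Section \ref{sec:method} describes the auxiliary sources and the algorithm. Stability is proved in Section \ref{sec:stability} and optimality in Section \ref{sec:sharp}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Model problem}

Fix $0<b<R$ and an arbitrary $k_*>0$, and let $k\ge k_*$. Write $B_r=\{x\in\mathbb R^2:|x|<r\}$ and $\Gamma_R=\partial B_R$. A \emph{source} is a complex function $S\in L^2(\mathbb R^2)$ supported in $\overline{B_b}$. The setting of \cite{CGZ} is covered by $b=\sqrt2a$. The equation
\[
\Delta^2u-k^4u=S\quad\text{in }\mathbb R^2,
\]
with the Sommerfeld radiation condition for $u$ and $\Delta u$, has the unique solution
\[
u(x)=\int_{B_b}\Phi_k(x,y)S(y)\dd y,
\]
where $\Phi_k$ is the outgoing fundamental solution. To treat $u$ and $\Delta u$ together, let $\square$ denote either the identity $\mathcal I$ or $-k^{-2}\Delta$. For $x\neq y$,
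\begin{equation}\label{eq:Phi}
\square\Phi_k(x,y)=\frac1{8k^2}\Big(\ii H_0^{(1)}(k|x-y|)\mp\frac2\pi K_0(k|x-y|)\Big),
\end{equation}
with the upper sign for $\square=\mathcal I$.

We identify $\Gamma_R$ with $\mathbb R/2\pi\mathbb Z$ through $x(\theta)=R(\cos\theta,\sin\theta)$. The supremum norm on a set $X$ is written $\|\cdot\|_X$, and $\|\cdot\|=\|\cdot\|_{\Gamma_R}$. The receivers occupy a closed arc $\Gamma\subset\Gamma_R$ of positive length, and $\Gamma'$ is a compact subset of its relative interior. The choice $\Gamma=\Gamma'=\Gamma_R$ is allowed.

\begin{problem}[Phase retrieval from one experiment]\label{pro}
Let $v$ be the sum of $u$ and one known reference wave. Recover $\square u$ on $\Gamma'$ from $|\square v|$ on $\Gamma$, at a single wave number $k$.
\end{problem}

Throughout, $C,c,\gamma$ are positive constants that may change from line to line. They may depend on $k_*$, the geometry and the other fixed parameters. They never depend on $k$, on the sources, or on the amplitude $A$ introduced below. Since $k\ge k_*$, constants and powers of $k$ can be absorbed into $\ee^{Ck}$. For a holomorphic function $f$ we put $f^*(s)=\overline{f(\bar s)}$.

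\subsection{Fourier truncation of the radiated field}

For $y=|y|(\cos\theta_y,\sin\theta_y)\in B_R$, let $r_y(\theta)=|x(\theta)-y|$. Then
\begin{equation}\label{eq:rprime}
r_y'(\theta)=\frac{R|y|\sin(\theta-\theta_y)}{\sqrt{R^2+|y|^2-2R|y|\cos(\theta-\theta_y)}} .
\end{equation}
Hence $|r_y'(\theta)|$ is the distance from the origin to the line through $x(\theta)$ and $y$. In particular $|r_y'|\le|y|$. Let $\mathcal T_N$ denote the trigonometric polynomials of degree at most $N$.

\begin{lemma}\label{lem:trunc}
Let $\|S\|_{L^1}\le M$, $0<t_0<\log(R/b)$ and $\beta>b$. The trace of $\square u$ on $\Gamma_R$ extends holomorphically to $|\Im\theta|\le t_0$, where it is bounded by $M\ee^{Ck}$. Moreover, $\|\square u\|\le CM$, and there is $p\in\mathcal T_{\beta k}$ with
\[
\|\square u-p\|\le CM\ee^{-\gamma k}.
\]
\end{lemma}

\begin{proof}
For $|y|\le b$, the formula
\[
r_y(\theta)=R\Big(1-\frac{|y|}R\ee^{\ii(\theta-\theta_y)}\Big)^{1/2}\Big(1-\frac{|y|}R\ee^{-\ii(\theta-\theta_y)}\Big)^{1/2}
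\]
continues $r_y$ to $|\Im\theta|\le t_0$, with values in a fixed compact subset of the open right half-plane. Taylor's formula gives $|\Im r_y(\theta+\ii t)|\le b|t|+C_1t^2$ for real $\theta$ and $|t|\le t_0$. For $\Re\zeta>0$ and $|\zeta|\ge c$, the large-argument expansions \cite[Chapter VII]{Watson} give $|H_0^{(1)}(\zeta)|\le C\ee^{-\Im\zeta}$ and $|K_0(\zeta)|\le C$. Therefore
\[
|\square u(\theta+\ii t)|\le CM\ee^{k(b|t|+C_1t^2)}.
\]
This proves the first two bounds. Now fix $t\in(0,t_0]$ with $b+C_1t<\beta$. Shifting the contour bounds the $n$th Fourier coefficient of $\square u$ by $CM\ee^{kt(b+C_1t)-|n|t}$. Summation over $|n|>\beta k$ completes the proof.
\end{proof}

\section{Phase retrieval by simultaneous auxiliary sources}\label{sec:method}

Take distinct points $z_1,\dots,z_L$ with $b<|z_j|<R$ and nonzero complex numbers $\mu_1,\dots,\mu_L$, all independent of $k$. For an amplitude $A>0$, the total field of the experiment is
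\[
v=u+A\Psi_k,\qquad \Psi_k=k^{5/2}\sum_{j=1}^L\mu_j\Phi_k(\cdot,z_j).
\]
Let $\psi_k$ be the trace of $\square\Psi_k$ on $\Gamma_R$, and write $r_j=r_{z_j}$. By \eqref{eq:Phi} and the large-argument expansions,
\begin{equation}\label{eq:psi}
\psi_k(\theta)=\sum_{j=1}^L\mu_ja_j(\theta,k)\ee^{\ii kr_j(\theta)},\qquad
\lim_{k\to\infty}a_j(\theta,k)=\frac{\ee^{\ii\pi/4}}{\sqrt{32\pi r_j(\theta)}} .
\end{equation}
The limit is uniform in $\theta$, and $a_j$ and all its $\theta$-derivatives are bounded for $k\ge k_*$. In particular $\|\psi_k\|\le C$ and $\|\psi_k'\|\le Ck$. The measurement determines the left side of
\begin{equation}\label{eq:data}
\frac{|\square v|^2}A-A|\psi_k|^2=2\Re\big(\square u\,\overline{\psi_k}\big)+\frac{|\square u|^2}A .
\end{equation}

The positions of the auxiliary sources enter through the number
\[
d=\min_{\theta\in\Gamma}\ \max_{1\le j\le L}|r_j'(\theta)|.
\]
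Thus $d>r$ means that every receiver is joined to some $z_j$ by a line that misses $\overline{B_r}$. We consider two cases, and fix parameters $\beta,\beta_1,\nu$ in each:
\begin{equation}\label{eq:cases}
\begin{aligned}
&\text{Case (I):}&&d>3b,&&b<\beta<\beta_1<d/3,&&\nu=2\beta_1;\\
&\text{Case (II):}&&d>b,&&b<\beta<\beta_1<d,&&\nu=0.
\end{aligned}
\end{equation}
In both cases $\eta:=d-\beta_1-\nu$ is positive. The relative strengths are chosen in either of two ways:
\begin{equation}\label{eq:mu}
\begin{aligned}
&\text{(a)}&&L=2,&&\mu_1=1,\quad\mu_2=\ii\tau,\quad0<\tau<\Big(\frac{R-|z_2|}{R+|z_1|}\Big)^{1/2};\\
&\text{(b)}&&L\ge2,&&\mu_j=\ii^{\,j-1}\exp(-T^j),\quad T\ge T_0 .
\end{aligned}
\end{equation}
Here $T_0$ is the constant of Lemma \ref{lem:model} below, taken with the above $\eta$ and with $\kappa=\frac12\max_{j,\theta}|\log(32\pi r_j(\theta))|$. Choice (b) shows that suitable strengths exist for every admissible geometry. It is not meant as a practical design.

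\begin{example}\label{ex:two}
Let $b=\sqrt2a$, $R\ge6a$, $z_1=(R/2,0)$ and $z_2=(0,R/2)$. For each $\theta$, the sine in \eqref{eq:rprime} has modulus at least $1/\sqrt2$ for one of the two points, and for that point $r_j(\theta)<3R/2$. Hence $d>R/(3\sqrt2)\ge b$ on the whole circle. So Case (II) holds, and one may take $(\mu_1,\mu_2)=(1,\ii/2)$.
\end{example}

\begin{example}\label{ex:many}
Differentiation of \eqref{eq:rprime} shows that, for $y\ne0$, the quantity $|r_y'|$ is a unimodal function of the angle $\phi=|\theta-\theta_y|\in[0,\pi]$. It increases strictly from $0$ until $\cos\phi=|y|/R$, and then decreases strictly to $0$.

Place $L\ge3$ equally spaced points on the circle of radius $R\cos(\pi/L)$. Each receiver makes an angle $\phi\in[\pi/L,2\pi/L]$ with one of them, so
\[
d\ge R\cos\frac\pi L\,\bigg(1+\frac{(\cos(\pi/L)-\cos(2\pi/L))^2}{\sin^2(2\pi/L)}\bigg)^{-1/2}.
\]
For $L=5$ the right side exceeds $0.716R>R/\sqrt2$, which gives Case (I) for $b=\sqrt2a$ and $R\ge6a$. As $L\to\infty$ it tends to $R$. Thus Case (I) can be arranged for every $R>3b$, and Case (II) for every $R>b$.
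\end{example}

By Lemma \ref{lem:trunc}, $\square u$ is close to $\mathcal T_{\beta k}$, and so $|\square u|^2$ is close to $\mathcal T_{2\beta k}$. Regarding the last term of \eqref{eq:data} as a separate unknown makes that equation linear. This leads to Algorithm \ref{alg}.

\begin{algorithm}
\caption{Phase retrieval for Problem \ref{pro} in Case (I), with $\Gamma=\Gamma_R$}\label{alg}
\textbf{Step 1} Switch on all auxiliary sources, and record a noisy value $f^\varepsilon$ of $|\square v|$ on a set $X$ of equally spaced receivers.

\textbf{Step 2} Compute $g^\varepsilon=(f^\varepsilon)^2/A-A|\psi_k|^2$ on $X$.

\textbf{Step 3} Find $p^\varepsilon\in\mathcal T_{\beta k}$ and a real $q^\varepsilon\in\mathcal T_{2\beta k}$ that minimize $\|2\Re(p\overline{\psi_k})+q-g^\varepsilon\|_X$. This is a linear program.

\textbf{Step 4} Return $p^\varepsilon$ as the approximation of $\square u$.
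\end{algorithm}

\section{Stability of the phase retrieval}\label{sec:stability}

We begin with a H\"older estimate that needs no condition on $d$. Fix $t_0$ with $\max_j\log(R/|z_j|)<t_0<\log(R/b)$, and let $\Pi$ be the cylinder $\{|\Im\theta|<t_0\}/2\pi\mathbb Z$.

\begin{lemma}\label{lem:branch}
Let $L\ge2$ and $\mu_2/\mu_1\notin\mathbb R$. There is $\alpha_0\in(0,1)$, independent of $k$, with the following property. If $w$ and $q$ are holomorphic on $\Pi$ and bounded there by $N$, then
\[
\|w\|\le\ee^{Ck}N^{1-\alpha_0}\big\|2\Re(w\overline{\psi_k})+q\big\|_\Gamma^{\alpha_0}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:Phi} and the series for $Y_0$ and $K_0$, with $r=|x-y|$,
\begin{equation}\label{eq:log}
\begin{gathered}
k^{5/2}\square\Phi_k(x,y)=F_k(r^2)+G_k(r^2)\log r^2,\\
G_k(r^2)=\frac{\sqrt k}{8\pi}\big(\pm I_0(kr)-J_0(kr)\big).
\end{gathered}
\end{equation}
The functions $F_k,G_k$ are entire and are bounded by $\ee^{Ck}$ on each bounded set. The series also give $I_0(t)-J_0(t)\ge t^2/2$ and $I_0(t)+J_0(t)\ge2$ for real $t$. Put
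\[
\rho_j(\theta)=r_j(\theta)^2=R^2+|z_j|^2-2R|z_j|\cos(\theta-\theta_{z_j}).
\]
For real $\theta$, the number $G_k(\rho_j(\theta))$ is thus real and of modulus at least $c$.

On $\Gamma_R$, the function $g=2\Re(w\overline{\psi_k})+q$ can be written as
\[
g=g_0+\sum_{j=1}^LW_j\log\rho_j,\qquad W_j=G_k(\rho_j)\,(\bar\mu_jw+\mu_jw^*),
\]
where $g_0$ and $W_j$ are holomorphic on $\Pi$ and bounded by $\ee^{Ck}N$. The zeros of $\rho_j$ in $\Pi$ are $\theta_{z_j}\pm\ii\log(R/|z_j|)$. They are simple, and different indices $j$ give different zeros. Let $Y$ be the universal cover of $\Pi$ with these $2L$ points removed. It is conformally a disk. The function $g$ continues holomorphically to $Y$ and is bounded by $\ee^{Ck}N$ on each compact subset.

Let $\ell$ be the path that runs once around $\Gamma_R$, starting with a subarc of $\Gamma$. Let $\ell_0$ be a lift of $\ell$ on which all the logarithms are real. From the initial point of $\ell$, travel to one zero of $\rho_j$, circle it once, and return along the same path. This adds $2\pi\ii$ to $\log\rho_j$ and leaves the other logarithms unchanged. Hence $\ell$ has a lift $\ell_j$ on which the continuation of $g$ equals $g+2\pi\ii W_j$.

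Choose a relatively compact disk in $Y$ containing $\ell_0,\ell_1,\ell_2$. In this disk, the harmonic measure of the lifted initial subarc of $\ell_0$ is bounded below on the three paths by some $\alpha_0\in(0,1)$, which depends only on the geometry. The two-constants theorem \cite[Section 4.3]{Ransford} then bounds the continuation of $g$ on these paths by $\|g\|_\Gamma^{\alpha_0}(\ee^{Ck}N)^{1-\alpha_0}$. Subtracting its values on $\ell_0$ from those on $\ell_j$ and dividing by $G_k(\rho_j)$, we obtain
\[
\|\Re(\bar\mu_jw)\|\le\ee^{Ck}N^{1-\alpha_0}\|g\|_\Gamma^{\alpha_0},\qquad j=1,2.
\]
Since $\mu_1$ and $\mu_2$ are linearly independent over $\mathbb R$, the lemma follows.
\end{proof}

To remove the factor $\ee^{Ck}$, we study the problem on the scale of one wavelength. For $\sigma\ge0$, let $\mathcal E_\sigma$ be the space of entire functions of exponential type at most $\sigma$ that are bounded on $\mathbb R$. These are exactly the bounded functions whose spectrum, that is, the support of the Fourier transform, lies in $[-\sigma,\sigma]$. They satisfy $|f(s)|\le\|f\|_{\mathbb R}\,\ee^{\sigma|\Im s|}$; see \cite[Chapter 6]{Boas}.

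\begin{lemma}\label{lem:model}
Let $\beta_1,\eta>0$ and $\nu,\kappa\ge0$. Let $E(s)=\sum_{j=1}^Lc_j\ee^{\ii\sigma_js}$, where the $\sigma_j$ are real and
\[
\beta_1+\nu+\eta\le\max_j|\sigma_j|\le R.
\]
Suppose that one of the following holds:
\begin{itemize}
\item[(a)] $L=2$, $c_1c_2\neq0$ and $|c_1|\ne|c_2|$;
\item[(b)] $\big|\log|c_j|+T^j\big|\le\kappa$ for all $j$, where $T\ge T_0$ and $T_0=T_0(L,R,\kappa,\eta)$ is sufficiently large.
\end{itemize}
If $p\in\mathcal E_{\beta_1}$ and $w:=pE^*+p^*E\in\mathcal E_\nu$, then $p=0$.
\end{lemma}

\begin{proof}
Assume that $p\ne0$.

(a) Let $[l,m]\subset[-\beta_1,\beta_1]$ be the convex hull of the spectrum of $p$. After relabeling, and replacing $s$ by $-s$ if necessary, we have $\sigma_1\ge|\sigma_2|$ and $\sigma_1>\beta_1+\nu$.

If $\sigma_1=\sigma_2$, then $p^*E$, $pE^*$ and $w$ have disjoint spectra. So $p^*E=0$, which is impossible because $c_1+c_2\neq0$.

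If $\sigma_2<\sigma_1$, write
\[
w=f_1+f_2+f_1^*+f_2^*,\qquad f_1=c_1p^*\ee^{\ii\sigma_1s},\quad f_2=\bar c_2\,p\,\ee^{-\ii\sigma_2s}.
\]
The spectra of $f_1$ and $f_2$ have convex hulls $[\sigma_1-m,\sigma_1-l]\subset(\nu,\infty)$ and $[l-\sigma_2,m-\sigma_2]$. The spectra of $f_1^*$, $f_2^*$ and $w$ lie strictly to the left of $\sigma_1-l$. Therefore $m-\sigma_2=\sigma_1-l$, since otherwise the larger of these numbers would belong to exactly one of the five spectra. The two hulls have the same length, so they coincide. Now $f_1+f_2$, $f_1^*+f_2^*$ and $w$ have disjoint spectra, whence $f_1+f_2=0$. Taking moduli on $\mathbb R$ gives $|c_1|=|c_2|$, a contradiction.

(b) Below, $o(1)$ denotes a quantity that tends to zero as $T\to\infty$, at a rate depending only on $L,R,\kappa$. Normalize $\|p\|_{\mathbb R}=1$. For large $T$ we have $\|w\|_{\mathbb R}\le2\sum|c_j|\le1$, so $|w(s)|\le\ee^{\nu|\Im s|}$.

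We first choose horizontal lines on which one term of $E$ dominates. Let $y>0$. If the moduli of the terms with indices $l\ne n$ are within a factor $2L$ of each other on one of the lines $\Im s=\pm y$, then
\[
\Big|\,|\sigma_l-\sigma_n|\,y-\big|\log|c_l/c_n|\big|\,\Big|\le\log(2L).
\]
Since $\big|\log|c_l/c_n|\big|\ge T^2-T-2\kappa$, this confines $y$ to an interval, possibly empty, whose endpoints have ratio $1+o(1)$. There are fewer than $L^2$ such intervals. For large $T$ we can therefore choose
\[
y_j\in[T^{j+1/2},2T^{j+1/2}],\qquad j=1,\dots,L,
\]
outside all of them, and $y_1<\dots<y_L$. On $\Im s=\pm y_j$, the modulus of $E$ lies between $1/2$ and $3/2$ times that of its largest term. Moreover, $y_j^{-1}\log|c_l|$ is $o(1)$ for $l\le j$ and tends to $-\infty$ for $l>j$. Hence, uniformly in $x\in\mathbb R$,
\begin{equation}\label{eq:Egrowth}
y_j^{-1}\log|E(x\mp\ii y_j)|=m_j^\pm+o(1),\qquad m_j^\pm:=\max_{l\le j}(\pm\sigma_l).
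\end{equation}

Next let $h(y)=\log\sup_{x\in\mathbb R}|p(x-\ii y)|$. This function is convex by the three-lines theorem, and $h(0)=0$, $h(y)\le\beta_1|y|$. So the numbers $h_j^\pm=h(\pm y_j)/y_j$ are nondecreasing in $j$ and satisfy
\begin{equation}\label{eq:h}
h_j^\pm\le\beta_1,\qquad h_j^++h_j^-\ge0.
\end{equation}
By \eqref{eq:Egrowth}, the suprema of $|p^*E|$ and $|pE^*|$ on the line $\Im s=-y_j$ are
\[
\exp\big(y_j(h_j^-+m_j^++o(1))\big)\quad\text{and}\quad\exp\big(y_j(h_j^++m_j^-+o(1))\big),
\]
respectively. They differ by at most $\ee^{\nu y_j}$. Put $e_j^\pm=m_j^\pm-h_j^\pm$. We prove by induction on $j$ that
\begin{equation}\label{eq:induction}
\max(e_j^+,e_j^-)\le\nu+o(1).
\end{equation}

If both suprema are at most $2\ee^{\nu y_j}$, then \eqref{eq:h} gives $e_j^\pm\le m_j^\pm+h_j^\mp\le\nu+o(1)$. Otherwise the suprema are within a factor $2$ of each other, and so $e_j^+=e_j^-+o(1)$. It then suffices to bound one of $e_j^+,e_j^-$. For $j=1$ we have $m_1^++m_1^-=0$, so $e_1^++e_1^-\le0$ and one of the two is nonpositive. For $j>1$, the number $\sigma_j$ cannot be both larger and smaller than all of $\sigma_1,\dots,\sigma_{j-1}$. Thus $m_j^\pm=m_{j-1}^\pm$ for at least one sign, and for this sign $e_j^\pm\le e_{j-1}^\pm\le\nu+o(1)$. This proves \eqref{eq:induction}.

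Taking $j=L$ and using \eqref{eq:h}, we obtain $\max_l|\sigma_l|\le\beta_1+\nu+o(1)$. For large $T$ this contradicts the hypothesis.
\end{proof}

The next theorem plays the role of the determinant bound in \cite[Theorem 4.1]{CGZ}.

\begin{theorem}\label{thm:lower}
Assume \eqref{eq:cases} and \eqref{eq:mu}. There is $C_0\ge1$ such that
\[
\|P\|\le C_0\big\|2\Re(P\overline{\psi_k})+Q\big\|
\]
for all $k\ge k_*$, all $Q\in\mathcal T_{\nu k}$, and all $P\in\mathcal T_{\beta_1k}$ with $\|P\|_\Gamma=\|P\|$.
\end{theorem}

\begin{proof}
Otherwise there are $k_n,P_n,Q_n$ and $\theta_n\in\Gamma$ such that
\[
\|P_n\|=|P_n(\theta_n)|=1,\qquad\big\|2\Re(P_n\overline{\psi_{k_n}})+Q_n\big\|\to0.
\]
In particular, $\|Q_n\|$ is bounded. We pass to subsequences as needed.

Suppose that $k_n\to k<\infty$. The degrees are then bounded, so $P_n$ and $Q_n$ converge to trigonometric polynomials with $\|P\|=1$ and $2\Re(P\overline{\psi_k})+Q=0$. This contradicts Lemma \ref{lem:branch}.

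Suppose that $k_n\to\infty$. We may assume that $\theta_n\to\theta_0\in\Gamma$ and that $\ee^{\ii k_nr_j(\theta_n)}$ converges for each $j$. The entire functions $P_n(\theta_n+s/k_n)$ and $Q_n(\theta_n+s/k_n)$ are bounded by $\ee^{\beta_1|\Im s|}$ and $C\ee^{\nu|\Im s|}$. By Montel's theorem they converge locally uniformly to some $p\in\mathcal E_{\beta_1}$ and $q\in\mathcal E_\nu$, and $|p(0)|=1$. By \eqref{eq:psi}, for each real $s$,
\[
\psi_{k_n}(\theta_n+s/k_n)\to E(s)=\sum_{j=1}^Lc_j\ee^{\ii r_j'(\theta_0)s},\qquad|c_j|=\frac{|\mu_j|}{\sqrt{32\pi r_j(\theta_0)}}.
\]
Thus $pE^*+p^*E=-q$, and $R\ge\max_j|r_j'(\theta_0)|\ge d=\beta_1+\nu+\eta$. Under \eqref{eq:mu}(a) we have $|c_2/c_1|^2=\tau^2r_1(\theta_0)/r_2(\theta_0)<1$. Under \eqref{eq:mu}(b) we have $\big|\log|c_j|+T^j\big|\le\kappa$. In either case Lemma \ref{lem:model} gives $p=0$, a contradiction.
\end{proof}

We can now prove the main result.

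\begin{theorem}\label{thm:main}
Assume \eqref{eq:cases} and \eqref{eq:mu}. There are $C,\gamma,\Lambda>0$ and $\alpha\in(0,1)$ such that the following holds for all $k\ge k_*$ and all $A,M>0$. Let $S_1,S_2$ be sources with $\|S_i\|_{L^1}\le M$, let $u_i$ be their fields, and let $v_i=u_i+A\Psi_k$. In Case (II), assume also that $\|\square u_i\|_\Gamma\le\Lambda A$ for $i=1,2$. Put
\[
\delta=\frac1A\big\||\square v_1|^2-|\square v_2|^2\big\|_\Gamma,\qquad M_A=M+\frac{M^2}A .
\]
Then
\begin{equation}\label{eq:main}
\|\square u_1-\square u_2\|_{\Gamma'}\le C\delta+C\ee^{-\gamma k}M_A^{1-\alpha}\delta^\alpha.
\end{equation}
In particular, the left side is at most $2C\delta$ whenever $\delta\ge M_A\ee^{-\gamma k}$.
\end{theorem}

\begin{proof}
On $\Gamma_R$ set
\[
w=\square u_1-\square u_2,\qquad q=\frac{|\square u_1|^2-|\square u_2|^2}A,\qquad g=2\Re(w\overline{\psi_k})+q.
\]
By \eqref{eq:data}, $\|g\|_\Gamma=\delta$. By Lemma \ref{lem:trunc}, $\|w\|+\|q\|+\|g\|\le CM_A$. The same lemma, with $|\square u_i|^2$ written as $\square u_i(\square u_i)^*$, shows that $w$ and $q$ extend to $\Pi$ with bound $\ee^{Ck}M_A$. Lemma \ref{lem:branch} therefore gives
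\begin{equation}\label{eq:holder}
\|w\|\le\ee^{C_2k}M_A^{1-\alpha_0}\delta^{\alpha_0}
\end{equation}
for some constant $C_2$. We next show that, for some constants $C_3,\gamma_0>0$,
\begin{equation}\label{eq:lip}
\|w\|_{\Gamma'}\le C_3\delta+C_3\ee^{-\gamma_0k}M_A.
\end{equation}

Fix $\theta_0\in\Gamma'$ and let
\[
\chi(\theta)=\cos^{2n}\frac{\theta-\theta_0}2,\qquad n=\lfloor(\beta_1-\beta)k\rfloor.
\]
Then $\chi\in\mathcal T_n$, $0\le\chi\le1$ and $\chi(\theta_0)=1$. Outside $\Gamma$ we have $\chi\le C\ee^{-\gamma k}$, uniformly in $\theta_0$. Consequently
\begin{equation}\label{eq:chig}
\|\chi g\|\le\delta+C\ee^{-\gamma k}M_A.
\end{equation}
Let $p_i\in\mathcal T_{\beta k}$ approximate $\square u_i$ as in Lemma \ref{lem:trunc}, and put $P=\chi(p_1-p_2)\in\mathcal T_{\beta_1k}$. Since $\|P-\chi w\|\le CM\ee^{-\gamma k}$ and $\chi(\theta_0)=1$, it suffices to prove that $\|P\|\le C\delta+C\ee^{-\gamma k}M_A$. If $|P|$ attains its maximum outside $\Gamma$, this follows from the bound on $\chi$. So we may assume $\|P\|_\Gamma=\|P\|$.

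In Case (I), let $Q=\chi(|p_1|^2-|p_2|^2)/A$. Its degree is at most $(\beta+\beta_1)k\le\nu k$, and $\|Q-\chi q\|\le C\ee^{-\gamma k}M^2/A$. As $\chi$ is real, \eqref{eq:chig} gives
\[
\big\|2\Re(P\overline{\psi_k})+Q\big\|\le\delta+C\ee^{-\gamma k}M_A,
\]
and Theorem \ref{thm:lower} yields the required bound.

In Case (II), take $\Lambda=1/(4C_0)$. Then $|q|\le2\Lambda|w|$ on $\Gamma$, and hence $\|\chi q\|\le2\Lambda\|P\|+C\ee^{-\gamma k}M_A$. Theorem \ref{thm:lower} with $Q=0$ gives
\[
\|P\|\le C_0\delta+\tfrac12\|P\|+C\ee^{-\gamma k}M_A.
\]
This proves \eqref{eq:lip} in both cases.

If $\|w\|_{\Gamma'}\le2C_3\delta$, then \eqref{eq:main} holds. Otherwise \eqref{eq:lip} gives $\|w\|_{\Gamma'}\le2C_3\ee^{-\gamma_0k}M_A$. Take the geometric mean of this bound and \eqref{eq:holder}, with weights $1-t$ and $t$, where $t=\gamma_0/(2\gamma_0+2C_2)$. The result is
\[
\|w\|_{\Gamma'}\le C\ee^{-\gamma_0k/2}M_A^{1-t\alpha_0}\delta^{t\alpha_0},
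\]
which gives \eqref{eq:main} with $\alpha=t\alpha_0$ and $\gamma=\gamma_0/2$.
\end{proof}

\begin{remark}
Estimate \eqref{eq:holder} uses neither \eqref{eq:cases} nor any smallness. Thus, for any two auxiliary sources with $\mu_2/\mu_1\notin\mathbb R$, the modulus of $\square v$ on any arc determines $\square u$ on all of $\Gamma_R$.
\end{remark}

The last result of this section is stated in the relative noise model of \cite{CGZ}. It uses only $O(k)$ receivers, and the algorithm needs no bound on the source.

\begin{theorem}\label{thm:alg}
Assume Case (I) and \eqref{eq:mu}, with $\Gamma=\Gamma_R$. There is a constant $C_4$ with the following property. If $X$ has at least $C_4k$ points and $\|f^\varepsilon-|\square v|\|_X\le\varepsilon\|\square v\|$ with $0\le\varepsilon\le1$, then Algorithm \ref{alg} satisfies
\[
\|p^\varepsilon-\square u\|\le C\lambda^2A\varepsilon+C\lambda\,\ee^{-\gamma k}\|S\|_{L^1},\qquad\lambda=1+\|\square u\|/A.
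\]
In particular, if $A$ is within a fixed factor of $\|\square u\|$, then
\[
\|p^\varepsilon-\square u\|\le C\varepsilon\|\square u\|+C\ee^{-\gamma k}\|S\|_{L^1}.
\]
\end{theorem}

\begin{proof}
Let $P\in\mathcal T_{\beta k}$, $Q\in\mathcal T_{2\beta k}$ and $G=2\Re(P\overline{\psi_k})+Q$. Theorem \ref{thm:lower} gives $\|P\|+\|Q\|\le C\|G\|$. By Bernstein's inequality and $\|\psi_k'\|\le Ck$, it follows that $\|G'\|\le Ck\|G\|$. Every point of the circle is within the angle $\pi/(C_4k)$ of $X$. For large $C_4$ we thus have $\|G\|\le2\|G\|_X$, and so
\begin{equation}\label{eq:discrete}
\|P\|\le2C_0\|G\|_X.
\end{equation}

Let $p$ be a best uniform approximation of $\square u$ from $\mathcal T_{\beta k}$. Its error $e$ satisfies $e\le\|\square u\|$ and, by Lemma \ref{lem:trunc}, $e\le C\ee^{-\gamma k}\|S\|_{L^1}$. By \eqref{eq:data}, the pair $(p,|p|^2/A)$ has residual at most
\[
2\|\psi_k\|e+\frac{3\|\square u\|e}A+\frac{3\varepsilon\|\square v\|^2}A\le C\lambda e+C\lambda^2A\varepsilon
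\]
in Step 3. The residual of $(p^\varepsilon,q^\varepsilon)$ is no larger. Applying \eqref{eq:discrete} to the difference of the two pairs completes the proof.
\end{proof}

\section{Optimality of the stability estimate}\label{sec:sharp}

In this section $\Gamma=\Gamma'=\Gamma_R$, $\square=\mathcal I$ and $A=1$. The number $L\ge1$, the distinct points $z_j$ and the nonzero strengths $\mu_j$ are fixed but arbitrary. Neither \eqref{eq:cases} nor \eqref{eq:mu} is assumed. We first construct sources with a prescribed trace.

\begin{lemma}\label{lem:synth}
Let $0<\beta_0<b$ and $P=\sum_nP_n\ee^{\ii n\theta}$.
\begin{itemize}
\item[(a)] If $P\in\mathcal T_{\beta_0k}$, then $P=u|_{\Gamma_R}$ for a source with $\|S\|_{L^1}\le Ck^5\|P\|$.
\item[(b)] If $\Sigma:=\sum_n|P_n|(2R/b)^{|n|}<\infty$, then $P=u|_{\Gamma_R}$ for a source with $\|S\|_{L^1}\le\ee^{Ck}\Sigma$.
\end{itemize}
\end{lemma}

\begin{proof}
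Write $H_n=H_n^{(1)}$ and fix $b_0$ with $\max(\beta_0,b/2)<b_0<b$. Let $\zeta$ be smooth, equal to $0$ near $\overline{B_{b_0}}$ and to $1$ near $\mathbb R^2\setminus B_b$. Put
\[
U_n=\frac{H_{|n|}(k|x|)}{H_{|n|}(kR)}\,\ee^{\ii n\theta},\qquad S_n=(\Delta^2-k^4)(\zeta U_n).
\]
The source $S_n$ radiates $\zeta U_n$, whose trace is $\ee^{\ii n\theta}$. Interior elliptic estimates for $\Delta^2U_n=k^4U_n$ give
\[
\|S_n\|_{L^2}\le Ck^4\max_{b_0\le|x|\le b}|U_n|.
\]

We use two consequences of Nicholson's formula \cite[Sections 13.73--13.74]{Watson}: $|H_n(t)|$ increases with $n\ge0$, and $|H_n(t)|^2\le\frac2\pi(t^2-n^2)^{-1/2}$ for $t>n$. Also $|H_0(kR)|^2\ge c/k$. Hence the maximum above is at most $C$ for $|n|\le\beta_0k$, and $S=\sum P_nS_n$ proves (a).

For $n\ge1$ we have $|(t^nH_n)'|=|t^nH_{n-1}|\le|t^nH_n|$. Gronwall's inequality then bounds the maximum by $\ee^{kR}(R/b_0)^{|n|}$ for all $n\ne0$. So $\sum P_nS_n$ converges in $L^2$ under the hypothesis of (b), with the stated bound.
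\end{proof}

\begin{theorem}\label{thm:sharp}
Let $\Lambda>0$, and define $\delta$ for a pair of sources as in Theorem \ref{thm:main}.
\begin{itemize}
\item[(a)] There are $c,\gamma_1>0$ and $\alpha_1\in(0,1)$ such that, for every $k\ge k_*$ and $\delta_0\in(0,1)$, some pair of sources satisfies
\[
\|S_i\|_{L^1}\le1,\quad\|u_i\|\le\Lambda,\quad\delta\le\delta_0,\quad\|u_1-u_2\|\ge c\,\ee^{-\gamma_1k}\delta_0^{\alpha_1}.
\]
\item[(b)] If $d<b$, then for all large $k$ there are pairs of sources with
\[
\|S_i\|_{L^1}\le Ck^5,\quad\|u_i\|\le\Lambda,\quad\|u_1-u_2\|\ge c,
\]
and $\delta=O(k^{-m})$ for every $m$. Hence \eqref{eq:main} fails.
\item[(c)] If $L=2$ and $d<3b$, the conclusion of (b) holds with $\|u_i\|\le C$ in place of $\|u_i\|\le\Lambda$. Hence \eqref{eq:main} fails without a smallness assumption.
\item[(d)] If $L=1$, then $d=0$, so (b) applies. Moreover, for every $k$ there is a source with $u|_{\Gamma_R}\ne0$ that gives the same data as $S=0$.
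\end{itemize}
\end{theorem}

\begin{proof}
We first bound $\psi_k$ from below. For $j\ne l$, the perpendicular bisector of $z_j$ and $z_l$ crosses $B_R$. So the real analytic function $r_j-r_l$ takes both signs, and it has finitely many critical points. By \eqref{eq:psi} and the Riemann--Lebesgue lemma, for any smooth real $\chi\not\equiv0$,
\begin{equation}\label{eq:RL}
\lim_{k\to\infty}\int\chi^2|\psi_k|^2\dd\theta=\sum_j\int\frac{\chi^2|\mu_j|^2}{32\pi r_j}\dd\theta>0.
\end{equation}
Also $\psi_k\not\equiv0$ for each $k$, because by \eqref{eq:log} its continuation branches at the zeros of $\rho_1$. By continuity in $k$, we get $\|\psi_k\|\ge c$ for all $k\ge k_*$.

(a) Put $t_1=\frac12\min_j\log(R/|z_j|)$ and $t_2=\log(2R/b)$. By \eqref{eq:log}, $\psi_k$ is holomorphic and bounded by $\ee^{Ck}$ on $|\Im\theta|\le t_1$. Its Fourier coefficients are therefore at most $\ee^{Ck-t_1|n|}$, and its partial sum $\psi^N$ of degree $N$ satisfies $\|\psi_k-\psi^N\|\le\ee^{Ck-t_1N}$. Use Lemma \ref{lem:synth}(b) to choose sources with traces
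\[
u_1=-u_2=\ii\lambda\psi^N,\qquad\lambda=\ee^{-C_5k-t_2N}.
\]
Since $\Re(\ii\psi_k\overline{\psi_k})=0$, we have
\[
|v_1|^2-|v_2|^2=4\lambda\Re\big(\ii(\psi^N-\psi_k)\overline{\psi_k}\big).
\]
For a large constant $C_5$ it follows that $\|S_i\|_{L^1}\le1$, $\|u_i\|\le\Lambda$ and $\delta\le\ee^{-(t_1+t_2)N}$. For a large constant $C_6$ and $N\ge C_6k$, we have $\|\psi^N\|\ge\frac12\|\psi_k\|$, so $\|u_1-u_2\|\ge c\lambda$. The choice
\[
N=\Big\lceil C_6k+\frac{\log(1/\delta_0)}{t_1+t_2}\Big\rceil
\]
proves (a) with $\alpha_1=t_2/(t_1+t_2)$.

(b) Fix $\beta_0\in(d,b)$. Choose a smooth real $\chi\not\equiv0$ such that $\max_j|r_j'|<\beta_0$ on its support, and so small that $\|\chi\psi_k\|\le\Lambda/2$ for all $k$. The functions $f_\pm=\pm\ii\chi\psi_k$ satisfy $|\psi_k+f_+|=|\psi_k+f_-|$. By \eqref{eq:RL}, $\|f_+-f_-\|\ge c$ for large $k$.

For $|n|>\beta_0k$, the phase $kr_j(\theta)-n\theta$ has first derivative at least $c|n|$ in modulus on the support of $\chi$, and its higher derivatives are $O(|n|)$. Repeated integration by parts in \eqref{eq:psi} shows that the corresponding Fourier coefficients of $f_\pm$ are $O(|n|^{-m})$ for every $m$. So $f_\pm$ differ from their partial sums in $\mathcal T_{\beta_0k}$ by $O(k^{-m})$ for every $m$. Lemma \ref{lem:synth}(a), applied to these partial sums, gives the sources.

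(c) By (b) we may assume $d>0$. Let $\theta_0$ be a point where $\max(|r_1'|,|r_2'|)=d$. By the unimodality noted in Example \ref{ex:many}, neither $|r_1'|$ nor $|r_2'|$ has a positive local minimum. Hence both equal $d$ at $\theta_0$, say $r_j'(\theta_0)=s_jd$ with $s_j=\pm1$. Let $\psi_{k,1},\psi_{k,2}$ be the two terms of \eqref{eq:psi}. Near $\theta_0$ define
\[
\phi=\tfrac23kd\,(\theta-\theta_0),\qquad V=\sum_{j=1}^2\psi_{k,j}\ee^{-\ii s_j\phi},\qquad W=\sum_{j=1}^2\psi_{k,j}\ee^{-2\ii s_j\phi}.
\]
Then $\psi_k+W=2V\cos\phi$. At $\theta_0$, all four phases in $V$ and $W$ have derivative $\pm kd/3$.

Fix $\beta_0\in(d/3,b)$. Choose smooth real cutoffs $\chi\not\equiv0$ and $\chi_1$, with $\chi_1=1$ on the support of $\chi$, supported so close to $\theta_0$ that these derivatives have modulus less than $\beta_0k$ on the supports. Put $f_\pm=\chi_1W\pm\ii\chi V$. On the support of $\chi$ we have $\psi_k+f_\pm=V(2\cos\phi\pm\ii\chi)$, and elsewhere $f_+=f_-$. Thus $|\psi_k+f_+|=|\psi_k+f_-|$ on $\Gamma_R$.

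The difference of the two phases in $V$ is $k$ times the analytic function $r_1-r_2-\frac23d(s_1-s_2)(\theta-\theta_0)$. This function is not constant, because $r_1-r_2$ is periodic and nonconstant. As in \eqref{eq:RL}, we obtain $\|f_+-f_-\|\ge c$ for large $k$. The truncation argument of (b) now applies to $f_\pm$.

(d) We have $d=0$ because $r_1'(\theta_{z_1})=0$. Consider
\[
f(\theta)=-2\ii\mu_1k^{5/2}\,\Im\Phi_k(x(\theta),z_1)=-\frac{\ii\mu_1\sqrt k}4J_0(kr_1(\theta)).
\]
Since $J_0$ is even and entire, $f$ is an entire periodic function of $\theta$, and it is not identically zero. Its Fourier coefficients decay faster than any exponential, so $f=u|_{\Gamma_R}$ for some source by Lemma \ref{lem:synth}(b). Finally, $f+\psi_k=\mu_1k^{5/2}\,\overline{\Phi_k(\cdot,z_1)}$ has the same modulus as $\psi_k$.
\end{proof}

The borderline values $d=b$ and $d=3b$ are not covered by these results, and we do not claim that the radius $3b$ is sharp when $L\ge3$.

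\end{document}
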